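\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newtheorem*{question*}{Question}

\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\SINE}{\mathscr S}
\newcommand{\PW}{\mathscr{PW}}
\newcommand{\X}{\mathscr X}
\newcommand{\A}{\mathscr A}
\newcommand{\D}{\mathscr D}
\newcommand{\B}{\mathcal B}
\newcommand{\dH}{\dot H_{1/2}}
\newcommand{\oS}{\overline S}
\newcommand{\VMO}{\mathrm{VMO}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\detr}{\det\nolimits_2}

\begin{document}
\title[Exponential moments of rough additive functionals]{Exponential moments of rough additive functionals of the sine-process}
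\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among all complex-valued functions $f$ of finite variance under the sine-process, we characterize those whose regularized multiplicative functional is integrable, and for each of them we express the expectation as a Fredholm determinant. Neither smoothness nor boundedness is assumed. Bufetov's formula of Borodin--Okounkov--Geronimo--Case type, which requires Sobolev regularity $1/2$, is then extended to rough functions as a limit of quotients of two determinants. For real $f$ with an integrable functional, the extended formula holds if and only if a certain Wiener--Hopf operator is injective; this is always so when $f$ is bounded. For complex $f$ of finite variance it holds if $f$ has vanishing mean oscillation, and it takes a closed form if $f$ lies in the Besov space $\dot B^{1/4}_{4,4}$.\\[2pt]
MSC: 60B20, 60G55, 47B35\\
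Keywords: sine-process, multiplicative functional, Wiener--Hopf operator, Hankel operator, Borodin--Okounkov--Geronimo--Case formula
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Statement of the main results}

The sine-process is the determinantal point process on $\R$ with the correlation kernel
\[
\SINE(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}.
\]
Bufetov \cite{B} computed the exponential moments of its additive functionals for functions with half a derivative in $L_2$ and a bounded Hilbert transform. The functionals themselves are defined on a much larger space, which contains all of $L_2$. We compute the exponential moment for every function of that space for which it exists.

Write $\widehat f(s)=\int e^{-isx}f(x)\,dx$, and let $P_I$ be the orthogonal projection in $L_2(\R)$ onto the functions with spectrum in $I$. Put
\[
P_+=P_{[0,\infty)},\quad P_-=1-P_+,\quad P_R=P_{[0,R]},\quad P=P_{2\pi},\quad Q=P_+-P.
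\]
The ranges of $P_\pm$ are the Hardy spaces $H^2_\pm$. The range of $P$ is a Paley--Wiener space, denoted by $\PW$. Since $P$ has the kernel $e^{i\pi(x-y)}\SINE(x,y)$, the expectation $\E$ with respect to the sine-process satisfies
\begin{equation}\label{eq:def}
\E\prod_{x\in X}(1+g(x))=\det(1+PgP),\qquad g\in L_1.
\end{equation}

For $p\ge2$ let $\B_p=\dot B^{1/p}_{p,p}$ be the Besov space with the seminorm
\[
\|f\|_{\B_p}^p=\iint|f(x)-f(y)|^p\,d\mu,\qquad d\mu=\frac{dx\,dy}{(x-y)^2}.
\]
Thus $\B_2$ is the Sobolev space $\dH(\R)$. By $\VMO$ we mean the closure of $C_c^\infty(\R)$ in $\BMO$.

For $f\in L_1$ set $S_f(X)=\sum_{x\in X}f(x)$ and $\oS_f=S_f-\int f$. Then $\E|\oS_f|\le2\|f\|_1$ and, for $f\in L_1\cap L_2$,
\[
\E|\oS_f|^2=\frac1{4\pi^2}\int\min(|s|,2\pi)\,|\widehat f(s)|^2\,ds.
\]
By continuity, $\oS_f$ is defined on the space $\dH(\SINE)=\B_2+L_2$ of functions of finite variance \cite{Quasi,B}; constants are sent to zero. The two definitions agree on $L_1\cap\dH(\SINE)=L_1\cap L_2$. Hence $\oS_f$ is defined for all complex-valued functions in
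\[
\X=\B_2+L_2+L_1.
\]

Fix a real Schwartz function $\eta$ with $\widehat\eta=1$ on $[-2\pi,2\pi]$ and $\widehat\eta=0$ outside $[-4\pi,4\pi]$. Split $f\in\X$ into low and high frequencies:
\begin{equation}\label{eq:ab}
f=a+b,\qquad a=f*\eta\in\B_2,\qquad b=f-f*\eta\in L_1+L_2.
\end{equation}
The functions
\begin{equation}\label{eq:pm}
f_\pm(z)=\pm\frac1{2\pi i}\int\Bigl(\frac1{x-z}-\frac{x}{1+x^2}\Bigr)f(x)\,dx,\qquad \pm\Im z>0,
\end{equation}
have boundary values satisfying $f_++f_-=f$ and $(\bar f)_-=\overline{f_+}$. For $u\in\PW$ put
\begin{equation}\label{eq:W}
W_fu(x)=\frac1{2\pi i}\int_{\R-i}\frac{e^{-f_-(w)}u(w)}{w-x}\,dw.
\end{equation}
The integral converges absolutely by Lemma~\ref{lem:W} below. If $f_-$ is bounded, then $W_f$ is the truncated Wiener--Hopf operator $Pe^{-f_-}P$.

\begin{theorem}\label{thm:main}
Let $f\in\X$ be complex-valued. The functional $\exp(\oS_f)$ is integrable if and only if
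\begin{equation}\label{eq:cond}
\int_{\{\Re b>1\}}e^{\Re b(x)}\,dx<\infty.
\end{equation}
In this case there is a trace-class operator $L_f$ on $\PW$ such that
\begin{equation}\label{eq:form}
\langle(1+L_f)u,v\rangle=\int_\R e^{f}\cdot W_fu\cdot\overline{W_{\bar f}v}\,dx,\qquad u,v\in\PW,
\end{equation}
the integral being absolutely convergent, and
\begin{equation}\label{eq:main}
\E\exp(\oS_f)=\det(1+L_f).
\end{equation}
\end{theorem}

Formally $1+L_f=(Pe^{-f_+}P)(Pe^fP)(Pe^{-f_-}P)$, although the factors need not be bounded. The condition \eqref{eq:cond} is void for purely imaginary $f$, so the theorem gives the characteristic function of $\oS_f$ for every real $f\in\X$.

We turn to formulae in terms of Hankel operators. Set
\[
h=e^{f_--f_+},\qquad K=P_+hP_-h^{-1}P_+.
\]
The Fourier transform turns $K$ into the product of the Hankel operators with the symbols $h(x)$ and $h^{-1}(-x)$. The operator $K$ is bounded if $f$ is real, since then $|h|=1$. It is also bounded if $f\in\VMO$, since then $P_-$ is bounded in $L_2(|h|^2dx)$; see Lemma~\ref{lem:vmo}. In this notation, the theorem of \cite{B} states that
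\begin{equation}\label{eq:B}
\E\exp(\oS_f)=\exp\Bigl(\frac1{4\pi^2}\int_0^\infty s\widehat f(s)\widehat f(-s)\,ds\Bigr)\det(1-QKQ)
\end{equation}
for $f\in\B_2$ with $f_--f_+\in L_\infty$.

For real $f\notin\B_2$ the Gaussian factor is infinite, so \eqref{eq:B} cannot be extended as it stands. For $f\in\B_2$, however, this factor equals $1/\det(1-K)$. This suggests the formula
\begin{equation}\label{eq:ratio}
\E\exp(\oS_f)=\lim_{R\to\infty}\frac{\det(1-P_{[2\pi,R]}KP_{[2\pi,R]})}{\det(1-P_{[0,R]}KP_{[0,R]})}.
\end{equation}
Let $T(\varphi)=P_+\varphi P_+$ denote the Wiener--Hopf operator in $H^2_+$.

\begin{theorem}\label{thm:real}
Let $f\in\X$ be real-valued and satisfy \eqref{eq:cond}. Then $P_RKP_R$ is of trace class for every $R$. The quotient in \eqref{eq:ratio} is well defined, is nondecreasing in $R>2\pi$, and does not exceed $\E\exp(\oS_f)$. The formula \eqref{eq:ratio} holds if and only if
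\[
\ker T(h)=\{0\}.
\]
This is the case if $e^{-f}/(1+x^2)\in L_1$, and hence if $\exp(-\oS_f)$ is also integrable. In particular, \eqref{eq:ratio} holds for every bounded real $f\in\X$.
\end{theorem}

\begin{remark*}
The kernel condition can fail. For $f(x)=\log\frac{x^2}{1+x^2}$ we have, up to unimodular constants, $e^{f_-}=\frac x{x-i}$ and $h=\frac{x+i}{x-i}$. Thus $K=0$ and the right-hand side of \eqref{eq:ratio} is $1$. On the other hand, a residue computation gives $e^{f_-}W_fu=u+\frac{iu(0)}{x-i}$. Hence $\langle L_fu,u\rangle=\pi|u(0)|^2$ and $\E\exp(\oS_f)=1+\pi$.
\end{remark*}

\begin{theorem}\label{thm:complex}
Let $f\in\dH(\SINE)\cap\VMO$ be complex-valued. Then $\exp(\oS_f)$ is integrable, $P_RKP_R$ is of trace class for every $R$, the denominator in \eqref{eq:ratio} is nonzero for large $R$, and \eqref{eq:ratio} holds.
\end{theorem}

This covers, for example, all continuous functions with compact support. Under a quarter of a derivative the limit can be evaluated by means of the Hilbert--Carleman determinant $\detr(1+A)=\det\bigl((1+A)e^{-A}\bigr)$.

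\begin{corollary}\label{cor}
Let $f\in\dH(\SINE)\cap\B_4$ be complex-valued, and put
$\delta(x,y)=(f_--f_+)(x)-(f_--f_+)(y)$. Then $K$ is Hilbert--Schmidt and
\begin{multline*}
\E\exp(\oS_f)=\exp\Bigl(\tr PKP+\frac1{4\pi^2}\iint\Bigl(\cosh\delta-1-\frac{\delta^2}2\Bigr)d\mu\Bigr)\\
{}\times\detr(1-QKQ).
\end{multline*}
If $f\in\B_2$, then $K$ is of trace class and \eqref{eq:ratio} reduces to \eqref{eq:B}.
\end{corollary}

The closed formula applies to all compactly supported H\"older functions of exponent greater than $1/4$. By the last assertion, Theorem~\ref{thm:complex} contains the theorem of \cite{B}.

\begin{question*}
For complex $f$ outside $\VMO$ the operator $K$ may be unbounded, and we prove only Theorem~\ref{thm:main}. Is there a form of \eqref{eq:ratio} for such functions?
\end{question*}

\subsection{Historical remarks}

The Toeplitz version of \eqref{eq:B} is due to Geronimo and Case \cite{GC} and to Borodin and Okounkov \cite{BO}. Its Wiener--Hopf version for regular symbols was obtained by Basor and Chen \cite{BC}, and Basor and Widom \cite{BW2} carried it over to certain Fisher--Hartwig symbols. Necessary and sufficient conditions for the Toeplitz formula are asked for in \cite{B}. Theorem~\ref{thm:real} answers the corresponding question on the line, for real functions with a finite exponential moment and for the formula in the form \eqref{eq:ratio}.

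Sufficient conditions for the integrability of regularized multiplicative functionals of general determinantal processes were given in \cite{Quasi,BQ}. For $e^f-1\in L_2$ the expectation is expressed by a Hilbert--Carleman determinant, see \cite[Proposition~1]{Decay}. Toeplitz determinants below regularity $1/2$ have been studied by B\"ottcher, Karlovich and Silbermann \cite{BKS}, whose asymptotic formulae contain regularized determinants. Bradinoff and Duits \cite{BD} recently bounded the cumulants for functions with Fourier coefficients $O(1/|k|)$.

Several ideas used below are borrowed. Multiplication by triangular factors goes back to Basor and Helton \cite{BH} and is the first step in \cite{BW}. The work in Theorem~\ref{thm:main} is to show that the product differs from the identity by a trace-class operator, and has the right determinant, whenever the expectation exists. Jacobi's identity for minors is used in the same way in \cite{Bo}. Injectivity of $T(h)$ is known on the circle as rigidity of an outer function, or complete nondeterminism of a stationary process; see \cite{HM}. Its role in inverse scattering on the circle was established by Golinskii, Kheifets, Peherstorfer and Yuditskii \cite{GKPY}; see also \cite{BIK}. These are the closest precursors of Theorem~\ref{thm:real}, and the remark following that theorem is an analogue of \cite[Example~3.4]{GKPY}.

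\section{Beginning of the proof of Theorem~\ref{thm:main}: the low frequencies}

We use standard facts on Hardy spaces and $\BMO$ from \cite{Garnett}, on Besov spaces from \cite{Triebel}, and on determinants from \cite{Simon}. In particular, a function of the Smirnov class with boundary values in $L_p$ belongs to $H^p$. Let $\D$ be the set of functions whose Fourier transform lies in $C_c^\infty(\R\setminus\{0\})$. Modulo constants, $\D$ is dense in $\B_p$ and in $\VMO$, the space $\B_p$ embeds continuously in $\VMO$, and the maps $\varphi\mapsto\varphi_\pm$ are bounded in these spaces.

Replacing $f_\pm$ by $f_\pm\pm c$, while keeping $(\bar f)_-=\overline{f_+}$, changes neither $K$ nor the right-hand side of \eqref{eq:form}. We may therefore drop the term $x/(1+x^2)$ from \eqref{eq:pm} for the function $b$ and for functions in $\D$, and we do so.

Let $\Gamma(\varphi)$ be the integral operator with the kernel
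\[
\Gamma(\varphi)(x,y)=\frac{e^{\varphi(x)-\varphi(y)}-1}{2\pi i\,(y-x)}.
\]
For $\varphi\in\D$ we have
\begin{equation}\label{eq:Gamma}
\Gamma(\varphi)=e^{\varphi}P_+e^{-\varphi}-P_+,\qquad \Gamma(\varphi)^*=\Gamma(-\bar\varphi).
\end{equation}

\begin{lemma}\label{lem:besov}
Let $p\in\{2,4\}$. There is a constant $C$ such that
\begin{equation}\label{eq:besov}
\|\varphi\|_{\B_q}\le Cq^{1-1/p}\|\varphi\|_{\B_p}\qquad\text{for all }q\ge p.
\end{equation}
The map $\varphi\mapsto\Gamma(\varphi)$ is continuous from $\B_p$ to the Schatten class $\mathfrak S_p$.
\end{lemma}

\begin{proof}
Let $\varphi=\sum_{j\in\mathbb Z}\varphi_j$ be a smooth Littlewood--Paley decomposition, and let $c_j=2^{j/p}\|\varphi_j\|_p$. Then $\|c\|_{\ell_p}\le C\|\varphi\|_{\B_p}$. Bernstein's inequalities give, with $C$ independent of $q$,
\[
\|\varphi_j(\cdot+t)-\varphi_j\|_q\le C\min(1,2^j|t|)\,2^{-j/q}c_j.
\]
Put $\kappa_j=\min(1,2^j)2^{-j/q}$. For $2^{-m}\le|t|<2^{1-m}$ we obtain
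\[
|t|^{-1/q}\|\varphi(\cdot+t)-\varphi\|_q\le C\sum_j\kappa_{j-m}c_j.
\]
The norm of the left-hand side in $L_q(dt/|t|)$ is $\|\varphi\|_{\B_q}$. For $1/r=1-1/p+1/q$ we have $\|\kappa\|_{\ell_r}\le(Cq)^{1/r}\le C'q^{1-1/p}$, so Young's inequality yields \eqref{eq:besov}.

By \eqref{eq:besov} with $q=pk$, the series $\sum_{k\ge1}(\varphi(x)-\varphi(y))^k/k!$ converges in $L_p(\mu)$ uniformly on bounded subsets of $\B_p$. Its terms are continuous in $\varphi$ by H\"older's inequality. It remains to check that an operator with a kernel $F(x,y)/(x-y)$ has $\mathfrak S_p$-norm at most $C\|F\|_{L_p(\mu)}$.

For $p=2$ this is clear. For $p=4$ it is a case of an estimate of Janson and Wolff \cite{JW}, which can be checked directly. The fourth power of the norm is at most $\int_{\R^4}\prod_{i=1}^4|F_i|d_i^{-1}$, where the indices are cyclic, $d_i=|x_i-x_{i+1}|$, and $F_i$ is $F(x_i,x_{i+1})$ or $F(x_{i+1},x_i)$. The inequality of the means gives
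\[
\prod_i|F_i|\le\frac14\sum_i|F_i|^4\,\frac{(d_1d_2d_3d_4)^{1/4}}{d_i}.
\]
Since $\iint(d_2d_3d_4)^{-3/4}dx_3\,dx_4=Cd_1^{-1/4}$, the term with $i=1$ contributes $C\iint|F|^4d\mu$, and so do the others.
\end{proof}

Let $\A$ be the space of functions in $\B_2$ with spectrum in $[-4\pi,4\pi]$. Modulo constants, $\A\cap\D$ is dense in $\A$. For $a\in\A$, $y\in\R$ and $\Im z\le0$ we have
\[
a_-(z)-a_-(y)=\frac1{2\pi}\int_{-4\pi}^0\widehat a(s)\,(e^{isz}-e^{isy})\,ds.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:osc}
|a_-(z)-a_-(y)|\le C\|a\|_{\B_2}\,\omega(|z-y|),\qquad\omega(t)=\min\bigl(t,\sqrt{\log(2+t)}\bigr).
\end{equation}
The same holds for $a_+$ in the upper half-plane. In particular, $e^{\pm a_-}$ and $e^{\pm a_+}$ are $O((1+|z|)^\varepsilon)$ in the respective closed half-planes for every $\varepsilon>0$. Put
\[
V_a=\Gamma(a_-)P,\qquad M_a=P+V_a.
\]
Let $p_x$ be the reproducing kernel of $\PW$ at $x\in\R$, so that $\|p_x\|^2=p_x(x)=1$.

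\begin{lemma}\label{lem:low}
Let $a\in\A$.
\begin{enumerate}
\item[(a)] The operator $V_a$ is Hilbert--Schmidt and its range lies in $H^2_-$. We have $V_au(x)=\langle u,v^a_x\rangle$, where the function $x\mapsto v_x^a$ belongs to $(L_2\cap L_\infty)(\R;\PW)$ and depends continuously on $a$ in this space.
\item[(b)] If $\psi\in\PW$ and $\psi(x)=O(1/|x|)$, then $M_aP(e^{a_-}\psi)=e^{a_-}\psi$.
\item[(c)] The norms of the vectors $m_x=p_x+v^a_x$ are bounded above and bounded away from zero.
\end{enumerate}
\end{lemma}

\begin{proof}
The Hilbert--Schmidt property and the assertions about $L_2$ follow from Lemma~\ref{lem:besov}. If $\|a\|_{\B_2},\|a'\|_{\B_2}\le\rho$ and $t=|x-y|$, then \eqref{eq:osc} gives
\[
|\Gamma(a_-)(x,y)-\Gamma(a'_-)(x,y)|\le C\|a-a'\|_{\B_2}\,t^{-1}\omega(t)e^{C\rho\,\omega(t)}.
\]
The right-hand side is square integrable in $t$. This proves the assertions about $L_\infty$. Taking $a'=0$ and using dominated convergence, we also see that $V_au$ is a continuous function.

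Suppose that $a\in\A\cap\D$. Multiplication by $e^{\pm a_-}$ preserves the range of $P_{(-\infty,s]}$ for every $s$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:M}
M_a=e^{a_-}P_+e^{-a_-}P=e^{a_-}Pe^{-a_-}P,\qquad V_a=-e^{a_-}P_-e^{-a_-}P.
\end{equation}
Hence the range of $V_a$ lies in $H^2_-$. Also $P(e^{a_-}\psi)=P_+(e^{a_-}\psi)$ and $P_+e^{-a_-}P_-=0$, which gives (b). For general $a$ take $a_n\in\A\cap\D$ converging to $a$, and add constants so that $(a_n)_-(0)=a_-(0)$. Then $V_{a_n}\to V_a$, and $e^{(a_n)_-}\psi\to e^{a_-}\psi$ in $L_2$ by \eqref{eq:osc} and dominated convergence. This proves (a) and (b).

The upper bound in (c) follows from (a). By \eqref{eq:osc}, the vectors $u_x=P(e^{a_--a_-(x)}p_x)$ are bounded uniformly in $x$. By (b), $\langle u_x,m_x\rangle=(M_au_x)(x)=1$, which gives the lower bound.
\end{proof}

The next lemma shows that $W_f$ depends only on the low frequencies of $f$.

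\begin{lemma}\label{lem:W}
Let $f=a+b\in\X$ be as in \eqref{eq:ab}. Then the integral \eqref{eq:W} converges absolutely and $W_fu=e^{-a_-}M_au$ for all $u\in\PW$.
\end{lemma}

\begin{proof}
The function $\widehat b\in L_2+L_\infty$ vanishes on $(-2\pi,2\pi)$. Therefore
\begin{equation}\label{eq:bdecay}
|b_-(w)|\le Ce^{-2\pi|\Im w|},\qquad\Im w\le-1.
\end{equation}
Together with \eqref{eq:osc} this gives absolute convergence. Since $e^{-2\pi iw}u(w)\in H^2_-$, the function $(e^{-b_-}-1)u$ belongs to $H^2$ in the half-plane $\Im w<-1$. So does $e^{-a_-(w)}/(w-x)$. Their product belongs to $H^1$ and has zero integral over $\R-i$. Thus $W_fu=W_au$. By Cauchy's formula,
\[
e^{a_-(x)}W_au(x)-u(x)=\int_{\R-i}\frac{e^{a_-(x)-a_-(w)}-1}{2\pi i\,(w-x)}\,u(w)\,dw.
\]
The integrand is entire, and \eqref{eq:osc} allows us to move the contour to $\R$. The integral then becomes $V_au(x)$.
\end{proof}

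\section{Convergence of Fredholm determinants and the end of the proof of Theorem~\ref{thm:main}}

Call $\beta\in L_1+L_2$ \emph{admissible} if $\int_{\{\Re\beta>1\}}e^{\Re\beta}<\infty$. No condition on the spectrum of $\beta$ is imposed. Recall that $\beta\in L_1+L_2$ means $\int\min(|\beta|,|\beta|^2)<\infty$. For admissible $\beta$ we therefore have
\[
g=e^\beta-1\in L_1+L_2,\qquad e^\beta-1-\beta\in L_1.
\]
For $a\in\A$ define an operator $G(a,\beta)$ on $\PW$ by
\[
\langle G(a,\beta)u,v\rangle=\int e^\beta\cdot M_au\cdot\overline{M_{\bar a}v}\,dx.
\]
The integral converges absolutely, since $M_au,M_{\bar a}v\in L_2\cap L_\infty$. The ranges of $V_a$ and $V_{\bar a}$ are orthogonal to $\PW$, so
\begin{equation}\label{eq:G}
G(a,\beta)=1+PgP+N(a,\beta),
\end{equation}
where
\[
N(a,\beta)=V_{\bar a}^*V_a+\int g(x)\bigl[\langle\cdot,p_x\rangle v^{\bar a}_x+\langle\cdot,v^a_x\rangle p_x+\langle\cdot,v^a_x\rangle v^{\bar a}_x\bigr]dx.
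\]
By Lemma~\ref{lem:low}(a), the expression in square brackets belongs to $(L_2\cap L_\infty)(\R;\mathfrak S_1)$ and depends continuously on $a$ in this space. Hence $N$ is of trace class and is continuous in the trace norm as a function of $(a,g)\in\A\times(L_1+L_2)$. Moreover, $\|PgP\|_{\mathfrak S_2}\le\|g\|_{L_1+L_2}$. If $g\in L_1$, then $PgP$ is of trace class and $\tr PgP=\int g$. Set
\[
D(a,\beta)=\detr G(a,\beta)\cdot\exp\Bigl(\tr N(a,\beta)+\int(e^\beta-1-\beta)\Bigr).
\]

\begin{proposition}\label{prop:D}
If $a\in\A$ and $\beta$ is admissible, then $\exp(\oS_{a+\beta})$ is integrable and $\E\exp(\oS_{a+\beta})=D(a,\beta)$.
\end{proposition}

\begin{proof}
1. Let $a\in\A\cap\D$, and let $\beta$ be bounded and compactly supported. By \eqref{eq:M},
\[
G(a,\beta)=(Pe^{-a_+}P)(Pe^{a+\beta}P)(Pe^{-a_-}P).
\]
The map $\varphi\mapsto P\varphi P$ is multiplicative on $H^\infty_+$ and on $H^\infty_-$. The first and last factors therefore equal $\exp(-Pa_\pm P)$, and their determinants are $\exp(-\int a_\pm)=1$. By \eqref{eq:def}, $\det G(a,\beta)=\E\exp(S_{a+\beta})$. Since $\int a=0$, the decomposition \eqref{eq:G} gives
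\[
\E\exp(\oS_{a+\beta})=e^{-\int\beta}\det G(a,\beta)=D(a,\beta).
\]

2. In the general case take $a_n\in\A\cap\D$ converging to $a$. Let $\beta_n$ equal $\beta$ on the set $\{|x|\le n,\ |\beta(x)|\le n\}$ and zero elsewhere. Put $Z_n=\exp(\frac12\oS_{a_n+\beta_n})$. Then $Z_n\to\exp(\frac12\oS_{a+\beta})$ in probability. By the first step,
\[
\E Z_n\overline{Z_m}=D\Bigl(\frac{a_n+\bar a_m}2,\gamma_{nm}\Bigr),\qquad\gamma_{nm}=\frac{\beta_n+\bar\beta_m}2.
\]
At every point, $\gamma=\gamma_{nm}$ equals one of $0$, $\beta/2$, $\bar\beta/2$, $\Re\beta$, and it tends to $\Re\beta$ as $n,m\to\infty$. On $\{|\beta|\le1\}$ we have $|e^\gamma-1|\le2|\beta|$ and $|e^\gamma-1-\gamma|\le|\beta|^2$. On $\{|\beta|>1\}$ both expressions are at most $2+|\beta|+e^{\Re\beta}$, which is integrable there. By dominated convergence, $e^\gamma-1$ converges in $L_1+L_2$ and $e^\gamma-1-\gamma$ converges in $L_1$. Consequently
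\[
\lim_{n,m\to\infty}\E Z_n\overline{Z_m}=D(\Re a,\Re\beta).
\]
Thus $Z_n$ is a Cauchy sequence in mean square, and $Z_n^2\to\exp(\oS_{a+\beta})$ in mean. The same bounds hold with $\gamma=\beta_n$, so $\E Z_n^2=D(a_n,\beta_n)\to D(a,\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1. Assume \eqref{eq:cond}, so that $b$ is admissible. By Lemma~\ref{lem:W}, the right-hand side of \eqref{eq:form} is $\langle G(a,b)u,v\rangle$. Since $\widehat b$ vanishes on $(-2\pi,2\pi)$, we have $PbP=0$. Hence $PgP=P(e^b-1-b)P$ is of trace class, with trace $\int(e^b-1-b)$. By \eqref{eq:G}, the operator $L_f=G(a,b)-1$ is of trace class and $\det(1+L_f)=D(a,b)$. Proposition~\ref{prop:D} now gives integrability and \eqref{eq:main}.

2. Conversely, let $\exp(\oS_f)$ be integrable. Since $|\exp(\oS_f)|=\exp(\oS_{\Re f})$, we may assume that $f$ is real. The functions $b_n=\min(b,n)$, $n\ge1$, are admissible, and $0\le b-b_n\le b-b_1\in L_1$. Therefore $\oS_{a+b_n}\le\oS_f+\int(b-b_1)$, and Proposition~\ref{prop:D} gives $\sup_nD(a,b_n)<\infty$.

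The operator $G_1=G(a,b_1)$ is nonnegative. It is invertible, because $D(a,b_1)=\E\exp(\oS_{a+b_1})>0$. The difference
\[
Y_n=G(a,b_n)-G_1=\int(e^{b_n}-e^{b_1})\,\langle\cdot,m_x\rangle m_x\,dx
\]
is nonnegative and of trace class. The identity
\[
\detr(G_1+Y_n)=\detr G_1\cdot\det(1+G_1^{-1}Y_n)\,e^{-\tr Y_n}
\]
and the decomposition \eqref{eq:G} yield
\[
\frac{D(a,b_n)}{D(a,b_1)}\,e^{\int(b_n-b_1)}=\det\bigl(1+G_1^{-1/2}Y_nG_1^{-1/2}\bigr)\ge\frac{\tr Y_n}{\|G_1\|}.
\]
Thus the traces $\tr Y_n=\int(e^{b_n}-e^{b_1})\|m_x\|^2dx$ are bounded. By Lemma~\ref{lem:low}(c) and monotone convergence, $\int_{\{b>1\}}(e^b-e)<\infty$. The set $\{b>1\}$ has finite measure, so \eqref{eq:cond} follows.
\end{proof}

\section{The Borodin--Okounkov--Geronimo--Case formula for real-valued functions}

In this section $f\in\X$ is real and satisfies \eqref{eq:cond}. The function $\phi=e^{f_+}$ is outer in the upper half-plane, and on $\R$ we have
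\[
|\phi|^2=e^f,\qquad\bar\phi=e^{f_-},\qquad h=\bar\phi/\phi.
\]
Since $e^b\in L_1+L_\infty$, the estimate \eqref{eq:osc} gives
\begin{equation}\label{eq:poisson}
e^f/(1+x^2)\in L_1,\qquad\text{that is,}\qquad\phi/(x+i)\in H^2_+.
\end{equation}
Write $T=T(h)$. Then $1-K=TT^*$ on $H^2_+$.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item[(a)] We have $\ker T^*=\{0\}$. If $e^{-f}/(1+x^2)\in L_1$, then also $\ker T=\{0\}$.
\item[(b)] The operator $Ju=\phi\,W_fu$ maps $\PW$ to $H^2_+$ and satisfies $J^*J=1+L_f$ and $TJu=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $F/(x+i)\in H^1_+$ and $F/(x-i)\in H^1_-$. The Fourier transform of $F$ is then supported at the origin, so $F$ is a polynomial. As $F/(x+i)$ is integrable, $F=0$.

If $T^*v=0$, then $\bar hv\in H^2_-$, and by \eqref{eq:poisson} this observation applies to $F=\phi v=\bar\phi\cdot\bar hv$. If $e^{-f}/(1+x^2)\in L_1$ and $Tv=0$, it applies to $F=v/\phi=hv/\bar\phi$.

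(b) By \eqref{eq:form}, $J$ is bounded from $\PW$ to $L_2$ and $J^*J=1+L_f$. By \eqref{eq:osc} and \eqref{eq:bdecay}, the integral \eqref{eq:W} extends $W_fu$ holomorphically to the closed upper half-plane, with growth $O((1+|z|)^\varepsilon)$. Thus $Ju$ belongs to the Smirnov class, and hence to $H^2_+$. By Lemma~\ref{lem:W},
\begin{equation}\label{eq:hJ}
hJu-u=e^{b_-}V_au+(e^{b_-}-1)u.
\end{equation}
The function $e^{b_-}$ is outer in the lower half-plane. By \eqref{eq:bdecay}, the function $e^{b_-}-1$ is divisible by $e^{-2\pi iz}$ in the Smirnov class of that half-plane. Both $V_au$ and $e^{-2\pi iz}u$ lie in $H^2_-$, so the right-hand side of \eqref{eq:hJ} belongs to the Smirnov class. The left-hand side is in $L_2$. Hence $hJu-u\in H^2_-$, that is, $TJu=u$.
\end{proof}

Let $A_R$ be the operator $P_R(1-K)P_R$ on the range of $P_R$, where $R>2\pi$. If $P_RKP_R$ is of trace class and $A_R$ is invertible, then Jacobi's identity for complementary minors reads
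\begin{equation}\label{eq:jacobi}
\frac{\det(1-P_{[2\pi,R]}KP_{[2\pi,R]})}{\det(1-P_RKP_R)}=\det\nolimits_{\PW}(PA_R^{-1}P).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
1. Write $h=e^{i\theta}k$, where $i\theta=a_--a_+$ and $k=e^{b_--b_+}$. The function $\theta$ is real and belongs to $\B_2$. The kernel of the commutator $[P_R,e^{i\theta}]$ is bounded in modulus by $|\theta(x)-\theta(y)|/(\pi|x-y|)$, so this commutator is Hilbert--Schmidt. Next, $|k-1|\le\min(2,|b_--b_+|)$. This function is in $L_2$, because the Hilbert transform maps $L_2$ to $L_2$ and $L_1$ to weak $L_1$. Hence $[P_R,k]$ is Hilbert--Schmidt as well.

It follows that $P_RhP_-=[P_R,h]P_-$ is Hilbert--Schmidt and $P_RKP_R$ is of trace class. Since $\langle A_Rv,v\rangle=\|T^*v\|^2$, Lemma~\ref{lem:J}(a) and the Fredholm alternative show that $A_R$ is invertible. Clearly $0\le A_R\le1$.

2. The operator $\Pi_R=T^*A_R^{-1}P_RT$ is the orthogonal projection onto $T^*P_RL_2$. As $R\to\infty$, it increases to $1-\Pi$, where $\Pi$ is the orthogonal projection of $H^2_+$ onto $\ker T$. By Lemma~\ref{lem:J}(b),
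\[
1\le PA_R^{-1}P=J^*\Pi_RJ\le J^*J=1+L_f\quad\text{on }\PW.
\]
The operators $J^*\Pi_RJ-1$ increase and are dominated by a trace-class operator, so they converge in the trace norm. By \eqref{eq:jacobi}, the quotient in \eqref{eq:ratio} increases to $\det Z$, where $Z=J^*(1-\Pi)J\ge1$. By Theorem~\ref{thm:main},
\[
\E\exp(\oS_f)=\det Z\cdot\det\bigl(1+Z^{-1/2}J^*\Pi JZ^{-1/2}\bigr).
\]
The last factor is at least $1$, and it equals $1$ if and only if $\Pi J=0$.

3. It remains to show that $\Pi J=0$ forces $\ker T=\{0\}$. We have $\ker T=\phi\mathscr M$, where
\[
\mathscr M=\{F:\ \phi F\in H^2_+,\ \bar\phi F\in H^2_-\}.
\]
The space $\mathscr M$ is invariant under complex conjugation. By Lemmas~\ref{lem:low}(b) and~\ref{lem:W}, every $\psi\in\PW$ with $\psi(x)=O(1/|x|)$ lies in the range of $W_f$. Hence $\Pi J=0$ implies
\[
\int e^fF\bar\psi=\int e^fF\psi=0
\]
for all such $\psi$ and all $F\in\mathscr M$. If $\chi$ is a Schwartz function with spectrum in $[-2\pi,2\pi]$, then $\chi=P\chi+\overline{P\bar\chi}$, and both terms are $O(1/|x|)$. Therefore
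\begin{equation}\label{eq:gap}
\int e^fF\chi=0,\qquad F\in\mathscr M.
\end{equation}

Suppose that $\mathscr M$ contains a function $F\ne0$. It extends holomorphically to the upper half-plane. Choose $\lambda$ there with $F(\lambda)\ne0$, and put $F_\lambda(x)=(F(x)-F(\lambda))/(x-\lambda)$. By \eqref{eq:poisson}, $\bar\phi F_\lambda\in H^2_-$. The function $\phi(z)(F(z)-F(\lambda))/(z-\bar\lambda)$ belongs to $H^2_+$ and vanishes at $\lambda$. Dividing it by the Blaschke factor shows that $\phi F_\lambda\in H^2_+$. Thus $F_\lambda\in\mathscr M$.

Take a nonzero $\chi\ge0$ as above. Applying \eqref{eq:gap} to the pairs $(F,\chi)$ and $(F_\lambda,(x-\lambda)\chi)$, we get
\[
F(\lambda)\int e^f\chi=\int e^fF\chi-\int e^fF_\lambda\cdot(x-\lambda)\chi=0.
\]
This is a contradiction, and the equivalence is proved.

4. The first sufficient condition is Lemma~\ref{lem:J}(a). If $\exp(-\oS_f)$ is integrable, that condition follows from Theorem~\ref{thm:main} and \eqref{eq:poisson} applied to $-f$. If $f$ is bounded, then so is $b$, and both $f$ and $-f$ satisfy \eqref{eq:cond}.
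\end{proof}

\section{Complex-valued functions of vanishing mean oscillation}

By the John--Nirenberg inequality, the weights $|e^\psi|^2$ with $\|\psi\|_{\BMO}$ sufficiently small satisfy the Muckenhoupt condition $A_2$ uniformly. By the theorem of Hunt, Muckenhoupt and Wheeden \cite{HMW}, for an $A_2$ weight $w$ the Cauchy integral $P_+$ is bounded in $L_2(w\,dx)$, with a bound depending only on the $A_2$ constant. Such a weight satisfies $w^{\pm1}/(1+x^2)\in L_1$. The proof of part (a) below is the conjugation argument of Coifman, Rochberg and Weiss \cite{CRW}.

\begin{lemma}\label{lem:vmo}
\begin{enumerate}
\item[(a)] For $\varphi\in\VMO$ the weight $|e^\varphi|^2$ satisfies $A_2$. The operator $e^\varphi P_+e^{-\varphi}-P_+$ is compact in $L_2$ and depends continuously on $\varphi$ in the operator norm.
\item[(b)] If $\varphi\in\VMO\cap L_2$, then $\int_{\{|\varphi|>1\}}e^{2|\varphi|}<\infty$. In particular, $e^\varphi-1\in L_2$.
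\end{enumerate}
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1\in C^\infty_c$ and $\|\varphi_2\|_{\BMO}<\varepsilon$ for a small absolute constant $\varepsilon$.

(a) The weights $|e^{\varphi+\psi}|^2$ with $\|\psi\|_{\BMO}<\varepsilon$ satisfy $A_2$ uniformly. Hence the operators $e^{\varphi+\psi}P_+e^{-\varphi-\psi}$ are uniformly bounded. They are holomorphic along complex lines in $\psi$, as one sees by testing on functions supported in sets where $\varphi$ and $\psi$ are bounded. The Schwarz lemma gives continuity at $\psi=0$. For $\varphi\in\D$ the operator in question is Hilbert--Schmidt, so compactness follows by density.

(b) Let $\Omega$ be the union of the maximal dyadic intervals on which the mean of $|\varphi_2|$ exceeds $1$. Then $|\Omega|\le\|\varphi_2\|_2^2$, each of these means is at most $2$, and $|\varphi_2|\le1$ almost everywhere outside $\Omega$. The John--Nirenberg inequality on each interval gives $\int_\Omega e^{2|\varphi_2|}\le C|\Omega|$. The claim follows, since $\varphi_1$ is bounded and the set $\{|\varphi|>1\}$ has finite measure.
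\end{proof}

By continuity, the operator in (a) coincides with $\Gamma(\varphi)$ for $\varphi\in\B_4$. We denote it by $\Gamma(\varphi)$ for all $\varphi\in\VMO$, so that \eqref{eq:Gamma} holds on $\VMO$. For $f\in\VMO$ we have $K=-P_+\Gamma(f_--f_+)P_+$. Put
\[
U=P_+\Gamma(-f_+),\qquad V=\Gamma(f_-)P_+.
\]
If $f\in\D$, then $P_+V=0$ and $UP_+=0$. On $H^2_+$ we then have
\begin{align}
1+UV&=(P_++U)(P_++V)=T(e^{-f_+})T(e^{f_-})T(e^{f_+})T(e^{-f_-}),\label{eq:comm}\\
1-K&=T(h)T(h^{-1})=T(e^{f_-})T(e^{-f_+})T(e^{-f_-})T(e^{f_+}).\notag
\end{align}
These two operators are inverse to each other. By Lemma~\ref{lem:vmo}(a), the relations $P_+V=0$, $UP_+=0$ and $1-K=(1+UV)^{-1}$ extend to all $f\in\VMO$. Consequently $1+VU$ is invertible and
\begin{equation}\label{eq:KUV}
K=U(1+VU)^{-1}V.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Since $a\in\B_2\subset\VMO$, the functions $b$ and $b_\pm$ belong to $\VMO\cap L_2$. By Lemma~\ref{lem:vmo}(b), the condition \eqref{eq:cond} holds and $e^{b_-}-1\in L_2$.

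Let $u\in\PW$ and $\Im z>0$. The function $e^{-f_-(w)}/(w-z)$ is outer in the lower half-plane and square integrable on $\R$, so it belongs to $H^2_-$. Its product with $e^{-2\pi iw}u(w)$ belongs to $H^1_-$. We may therefore move the contour in the Cauchy integral for $P_+(e^{-f_-}u)$ from $\R$ to $\R-i$. Together with Lemma~\ref{lem:W} this gives
\[
u+Vu=e^{f_-}W_fu=e^{b_-}M_au.
\]
Hence $VP=(e^{b_-}-1)M_a+V_a$, which is Hilbert--Schmidt by Lemma~\ref{lem:low}. The same argument for $\bar f$ shows that $v+U^*v=e^{\overline{f_+}}W_{\bar f}v$ for $v\in\PW$, and that $PU$ is Hilbert--Schmidt. Now \eqref{eq:form} gives
\[
L_f=PUVP.
\]

The assumptions on $f$ are invariant under dilations, so $VP_R$ and $P_RU$ are Hilbert--Schmidt for every $R$. By \eqref{eq:KUV}, the operator $P_RKP_R$ is of trace class. Since $U$ is compact, $V(P_+-P_R)U\to0$ in norm. It follows from \eqref{eq:KUV} that $A_R=P_R(1-K)P_R$ is invertible on the range of $P_R$ for large $R$, with
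\[
A_R^{-1}=P_R+P_RU\bigl(1+V(P_+-P_R)U\bigr)^{-1}VP_R.
\]
Therefore $PA_R^{-1}P-P\to PUVP=L_f$ in the trace norm. The formula \eqref{eq:ratio} follows from \eqref{eq:jacobi} and \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Lemma~\ref{lem:besov} and \eqref{eq:KUV}, the map $f\mapsto K$ is continuous from $\B_4$ to $\mathfrak S_2$ and from $\B_2$ to $\mathfrak S_1$.

Let first $f\in\D$. The Helton--Howe--Pincus formula states that
\[
\det(e^Ae^Be^{-A}e^{-B})=\exp\tr[A,B]
\]
for bounded operators with a trace-class commutator \cite{HH}. Following Widom \cite{Widom}, we apply it to \eqref{eq:comm} with $A=-T(f_+)$ and $B=T(f_-)$. Here $[A,B]=P_+f_+P_-f_-P_+$, so
\begin{equation}\label{eq:gauss}
\frac1{\det(1-K)}=\exp\Bigl(\frac1{4\pi^2}\int_0^\infty s\widehat f(s)\widehat f(-s)\,ds\Bigr)=\exp\Bigl(-\frac1{8\pi^2}\iint\delta^2d\mu\Bigr).
\end{equation}
Next, put $r(s)=\widehat{(h-1)}(s)\,\widehat{(h^{-1}-1)}(-s)$. Then $\tr K=\frac1{4\pi^2}\int_0^\infty sr(s)\,ds$. The integral $\int_\R sr(s)\,ds$ is a multiple of $\int h'(h^{-1}-1)=0$. Hence
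\begin{align*}
\tr K=\frac1{8\pi^2}\int_\R|s|\,r(s)\,ds&=\frac1{8\pi^2}\iint\bigl(h(x)-h(y)\bigr)\bigl(h^{-1}(x)-h^{-1}(y)\bigr)d\mu\\
&=\frac1{4\pi^2}\iint(1-\cosh\delta)\,d\mu.
\end{align*}
Combining this with \eqref{eq:gauss}, we get
\begin{equation}\label{eq:det2}
\frac1{\detr(1-K)}=\exp\Bigl(\frac1{4\pi^2}\iint\Bigl(\cosh\delta-1-\frac{\delta^2}2\Bigr)d\mu\Bigr).
\end{equation}
The integrand is a power series in $\delta$ starting with $\delta^4$, so by \eqref{eq:besov} the right-hand side is continuous on $\B_4$. Thus \eqref{eq:det2} holds for all $f\in\B_4$. In the same way \eqref{eq:gauss} holds for all $f\in\B_2$.

Now let $f\in\dH(\SINE)\cap\B_4$, so that Theorem~\ref{thm:complex} applies. The quotient in \eqref{eq:ratio} equals
\[
e^{\tr PKP}\,\frac{\detr(1-P_{[2\pi,R]}KP_{[2\pi,R]})}{\detr(1-P_RKP_R)}.
\]
It tends to $e^{\tr PKP}\detr(1-QKQ)/\detr(1-K)$, and \eqref{eq:det2} gives the first assertion. If $f\in\B_2$, then the quotient in \eqref{eq:ratio} tends to $\det(1-QKQ)/\det(1-K)$, and \eqref{eq:gauss} gives \eqref{eq:B}.
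\end{proof}

\end{document}
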